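\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\journal{}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Long observation windows make the martingale critic inconsistent in
constrained stochastic linear--quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu, Pan, Li and Wu recently proposed an actor--critic method for undiscounted
stochastic linear--quadratic control with a scalar state and nonnegative
controls. Each round observes $M$ restarted paths over a window of length $T$.
We ask whether longer windows can do harm, and show that they can. Let a policy
have cost rate $L$, second-moment growth rate $N<0$ and variance rate $s$, so
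that its value coefficient is $L/(-N)$. On long paths the least-squares critic
converges instead to $L/\max\{-N,2s\}$, although the data are on-policy and the
critic class contains the value function. When the two numbers differ, we
determine the limit for every ratio of $\log M$ to $T$ under continuous
observation. It is correct, random, or deterministic and wrong, and it is
correct exactly when the ratio is at least $8s$. On paths run until they decay,
the incremental critic converges in probability to the same wrong number and is
almost surely unbounded. In an explicit example, an actor started at the optimal
gain is led to a gain of infinite cost. A scale-free test function restores
consistency.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Scalar-state stochastic linear--quadratic (LQ) problems with controls in a cone
are solved by one Riccati equation for each sign of the state
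\citep{HuZhou2005,WuEtAl2020}. \citet{WuEtAl2026} added exploration with
covariance proportional to the squared state. For the undiscounted
infinite-horizon problem with unknown coefficients, they proposed a batch
actor--critic method, their Algorithm~2. Each round restarts $M$ paths and
observes them for a time $T$. A critic $\theta x^2$ is then adjusted through the
martingale orthogonality condition of \citet{JiaZhou2022}, with test function
$x^2$. The authors claim no convergence theorem, and they report occasional
large excursions of the critic.

The window $T$ is not part of the control problem. Under continuous observation,
the expected critic signal vanishes at the true value whatever $T$ is. A longer
window therefore seems only to supply more data. We ask whether this is so. It
is not: unless the fourth moment of the closed-loop state stays bounded, the
additional data move the critic to a different number. That number can be
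computed, and an actor that relies on it can lose stability.

We prove four results.
\begin{enumerate}
\item \textbf{The limit on long paths.}
We find the limit of the least-squares critic for every almost surely stable
policy. The result covers the sampled data of \citet{WuEtAl2026}, with no
relation between the time step and the batch size (Theorem~\ref{thm:long}).
\item \textbf{The exact threshold for the window.}
We find the limit for every value of $\lim(\log M)/T$, including both critical
values. The intermediate regime has an explicit random limit
(Theorem~\ref{thm:window}).
\item \textbf{The incremental critic.}
Its signal is not integrable in the inconsistent regime. For every vanishing,
nonsummable step sequence, the critic still converges in probability to the
wrong value, and it is almost surely unbounded (Theorem~\ref{thm:sa}).
\item \textbf{Loss of stability.}
We derive the large-batch actor recursion and show that each of its suboptimal
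fixed points is less stable than the optimum (Theorem~\ref{thm:actor}). The
recursion can carry the optimal gain to a gain of infinite cost
(Proposition~\ref{prop:example}).
\end{enumerate}

After a review of earlier work, Section~\ref{sec:formulation} describes the model
and the data. Section~\ref{sec:main} treats the critic, and
Section~\ref{sec:learning} treats the actor and the choice of test function.
Two examples are worked out in Section~\ref{sec:examples}. The two longest proofs
are in the appendix.

\subsection{Related literature}

Classical convergence theory for on-policy linear temporal-difference (TD)
learning assumes square-integrable features \citep{TsitsiklisVanRoy1997}. For a
quadratic critic this is a fourth-moment condition. Least-squares TD is due to
\citet{BradtkeBarto1996}, and \citet{JiaZhou2022} derived both methods in
continuous time from martingale orthogonality. For linear systems with
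multiplicative noise, \citet[Assumption~3]{PangJiang2023} assume a finite fourth
moment to analyze least-squares policy iteration. The control problem itself
needs only second moments. We determine what the critic computes in the gap
between the two conditions. \citet{Gozel2026} also exhibits a critic that drives
the actor from the optimum, but the cause there is partial observation.

The closest results are in time-series analysis. \citet{DavisMikosch1998} found
random limits for sample autocorrelations of heavy-tailed ARCH processes.
\citet{JohansenLange2013} found a deterministic wrong limit for least squares in
a random-coefficient autoregression. \citet{KimMeddahi2020} showed that
autoregressions of heavy-tailed variance diffusions are inconsistent and that
instruments repair them. The failure of least squares under heavy tails, the
It\^o identity \eqref{eq:ito} behind it, and the repair by reweighting are thus
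known ideas. Those papers concern one stationary series. What is new here is the
limit for restarted, randomized and sampled paths, its dependence on the window,
the behavior of the incremental recursion, and the effect on the learned control.

Sums of exponentially many random exponentials have stable limits, as in the
random energy model \citep{BovierEtAl2002}. \citet{Kabluchko2011} proved
functional limit theorems for sums of geometric L\'evy processes on bounded
intervals around the final time. Our upper critical value and the Poisson weights
in Theorem~\ref{thm:window} correspond to that theory. The critic also involves
an integral over the entire window, which creates the second transition.
Finally, \citet{NguyenEtAl2026} study almost sure convergence of stochastic
approximation when the noise has a moment of order $p>1$. In
Theorem~\ref{thm:sa} the signal has no first moment.

\section{Problem Formulation}
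\label{sec:formulation}

\subsection{Notation}

We write $\R_+^n=[0,\infty)^n$, and $\max\{0,\cdot\}$ acts on each component.
The symbol $\Rightarrow$ denotes convergence in distribution, and $Y=O_\Prob(b)$
means that $Y/b$ is tight. Positive constants $c,c'$ may change between lines.
Paths are indexed by $j$, time cells by $i$, and learning rounds by $k$.

\subsection{The exploratory problem}

Consider the constant-coefficient system and running cost
\[
\begin{aligned}
dX&=(AX+B^\top u)\,dt+(XC^\top+u^\top D)\,dW,\\
\ell(x,u)&=u^\top Ru+2xS^\top u+qx^2,
\end{aligned}
\]
where $X$ is scalar, $u\in\R^n$, and $W$ is a vector Brownian motion. At a state
$x>0$, the policy with gain $K\in\R_+^n$ draws its action from
$\mathcal N(xK,x^2\Psi)$. Paths keep their sign, so we take $X(0)=1$. The
negative region is obtained by changing the signs of $B$, $D$ and $S$.

\begin{assumption}
The matrices $\left(\begin{smallmatrix}R&S\\S^\top&q\end{smallmatrix}\right)$,
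$DD^\top$ and $\Psi$ are positive definite.
\end{assumption}

This assumption holds throughout. For $a\in\R^n$, put $\mu(a)=A+B^\top a$ and
$v(a)=\|C+D^\top a\|^2$. Define
\[
\begin{aligned}
s(K)&=v(K)+\tr(DD^\top\Psi)>0, & N(K)&=2\mu(K)+s(K),\\
L(K)&=\ell(1,K)+\tr(R\Psi)>0, & \kappa(K)&=2-N(K)/s(K).
\end{aligned}
\]
We often omit the argument $K$. Under the exploratory dynamics of
\citet{WuEtAl2026}, the running cost is $LX^2$ and, for a scalar Brownian motion
$Z$,
\begin{equation}
\begin{gathered}
X(t)=\exp\{\sqrt s\,Z(t)-\kappa st/2\},\\
\E X(t)^p=e^{g(p)t},\qquad g(p)=\tfrac12sp(p-\kappa).
\end{gathered}
\label{eq:gbm}
\end{equation}
The state tends to zero almost surely if $\kappa>0$, in mean square if
$\kappa>2$, and in fourth mean if $\kappa>4$. The total cost from $x>0$ is
$\theta^Kx^2$, where $\theta^K=L/(-N)$ if $\kappa>2$ and $\theta^K=\infty$
otherwise. We compare $\theta^K$ with the \emph{apparent value}
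\begin{equation}
\vartheta(K):=\frac{L(K)}{\max\{-N(K),\,2s(K)\}}.
\label{eq:apparent}
\end{equation}
The two agree exactly when $\kappa\ge4$. For $2<\kappa<4$ we have
$\vartheta(K)/\theta^K=(\kappa-2)/2$, which can be any number in $(0,1)$.

\subsection{Observations and the critic}

\emph{Sampled observation} with step $h>0$ is the scheme of
\citet[Section~5.4]{WuEtAl2026}. In cell $i$ the action-to-state ratio is held at
$a_i=K+\xi_i$, and
\[
X_0=1,\qquad X_{i+1}=X_ie^{\eta_i},\qquad
\eta_i=[\mu(a_i)-\tfrac12v(a_i)]h+\sqrt{v(a_i)h}\,Z_i .
\]
The variables $\xi_i\sim\mathcal N(0,\Psi)$ and $Z_i\sim\mathcal N(0,1)$ are
independent. \emph{Continuous observation} records \eqref{eq:gbm} and its cost.

A path is observed up to an index, or time, $\tau$. The \emph{window rule} stops
at a fixed time $T$, a multiple of $h$ in the sampled case. The \emph{level rule}
stops at the first observation with $X\le\epsilon$, for a fixed
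$\epsilon\in(0,1)$. Neither rule imposes a terminal value.

For $M$ independent paths, let $\sum_{j,i}$ run over all observed cells, and
suppress the path index on the summands. The critic signal of Algorithm~2 is
\begin{equation}
\begin{aligned}
G^{\rm c}(\theta)
&=\frac1M\sum_{j,i}X_i^2\bigl[\theta(X_{i+1}^2-X_i^2)+hX_i^2\ell(1,a_i)\bigr]\\
&=\frac{\I}{M}\bigl(\widehat L+\theta\widehat N\bigr).
\end{aligned}
\label{eq:signal}
\end{equation}
Here $I=h\sum_{i<\tau}X_i^4$ for one path, $\I$ is the sum of $I$ over the batch,
and the last equality defines $\widehat L$ and $\widehat N$. The
\emph{least-squares critic} is the root $\widehat\theta=-\widehat L/\widehat N$,
set to zero if $\widehat N=0$. Expanding a square gives
\begin{equation}
2\I\widehat N=\sum_j(X_\tau^4-1)-\sum_{j,i}X_i^4(e^{2\eta_i}-1)^2.
\label{eq:square}
\end{equation}
Under continuous observation, the sums over $i$ in \eqref{eq:signal} become
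It\^o and Lebesgue integrals, and $\widehat L=L$. Since
$d(X^4)=2X^2d(X^2)+4sX^4dt$,
\begin{equation}
\widehat N=\frac{\sum_j(X(\tau)^4-1)}{2\I}-2s.
\label{eq:ito}
\end{equation}

\section{Main Results}
\label{sec:main}

For a fixed window, the law of large numbers gives $\widehat N\to N$ under
continuous observation. Identity \eqref{eq:ito} shows how this can fail on longer
paths. A large excursion that ends before time $\tau$ contributes to $\I$ but not
to the numerator. If such excursions dominate the batch, only the term $-2s$
remains.

\subsection{The critic on long paths}

\begin{theorem}[Limit on long paths]
\label{thm:long}
Let $\kappa(K)>0$. Consider a sequence of batches with $M\to\infty$, generated by
deterministic gains $K'\to K$. Let observation be continuous, or sampled with
$h\to0$. Use either the level rule, or the window rule with
\[
\beta:=\limsup\sqrt{\frac{2\log M}{s(K)T}}<\kappa(K).
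\]
Then, in probability,
\[
\widehat L\to L(K),\qquad \widehat N\to\min\{N(K),-2s(K)\},\qquad
\widehat\theta\to\vartheta(K).
\]
\end{theorem}

\begin{proof}
See \ref{app:long}.
\end{proof}

For $2<\kappa<4$ the critic therefore underestimates a finite cost. For
$0<\kappa\le2$ it reports a finite positive value for a policy of infinite cost.

Every stabilizable model reaches the range $\kappa<4$ once exploration is strong
enough. Put $\psi=\tr(DD^\top\Psi)$ and
$\psi_c=-\min_{K\in\R_+^n}[2\mu(K)+v(K)]$. A gain of finite cost exists exactly
when $\psi<\psi_c$. On the other hand,
\[
(4-\kappa)s=N+2s\ge3\psi-\psi_c .
\]
For $\psi_c/3<\psi<\psi_c$, the critic on long paths is thus inconsistent at
\emph{every} gain of finite cost.

\subsection{Dependence on the observation window}

\begin{theorem}[Three regimes]
\label{thm:window}
Fix $K$ with $0<\kappa<4$, and use continuous observation with the window rule.
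Let $M,T\to\infty$ with $\sqrt{2\log M/(sT)}\to\beta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\beta\ge4$, then $\widehat N\to N$ in probability.
\item[(b)] If $\kappa<\beta<4$, then
\[
\widehat N\Rightarrow
4s\,\frac{\sum_i\zeta_i}{\sum_i\zeta_i/\gamma_i}-2s .
\]
Here $\{\zeta_i\}$ is a Poisson process on $(0,\infty)$ with intensity
$z^{-1-\beta/4}dz$. The $\gamma_i$ are independent gamma variables with shape
$(2\beta-\kappa)/4$ and unit scale, independent of that process. The limit has no
atoms.
\item[(c)] If $\beta\le\kappa$, then $\widehat N\to-2s$ in probability.
\end{enumerate}
In particular, for $2<\kappa<4$, the critic $\widehat\theta=-L/\widehat N$ is
consistent if and only if $\lim(\log M)/T\ge8s$.
\end{theorem}

\begin{proof}
See \ref{app:window}.
\end{proof}

On the exponential scale, doubling the window requires squaring the number of
paths.

\subsection{The incremental critic}

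Algorithm~2 does not solve $G^{\rm c}(\theta)=0$. It draws a fresh batch in each
round and sets
\begin{equation}
\theta_{k+1}=\max\{0,\theta_k+\alpha_kG^{\rm c}_k(\theta_k)\}.
\label{eq:sa}
\end{equation}
Small steps do not remove the bias.

\begin{theorem}[Wrong limit and unbounded excursions]
\label{thm:sa}
Fix $K$ with $2<\kappa<4$, a batch size $M\ge1$, and $\theta_0\ge0$. Use
continuous observation with the level rule. Let the steps $\alpha_k>0$ be
deterministic, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then
\[
\theta_k\to\frac{L}{2s}<\theta^K\ \text{ in probability},\qquad
\limsup_{k\to\infty}\theta_k=\infty\ \text{ almost surely}.
\]
\end{theorem}

\begin{proof}
Put $\vartheta=L/(2s)$, $e_k=\theta_k-\vartheta$, $d=(1-\epsilon^4)/2$ and
$\rho=\kappa/4\in(1/2,1)$. By \eqref{eq:ito},
\[
G^{\rm c}_k(\theta_k)=-J_ke_k-d\vartheta,\qquad J_k:=d+2s\I_k/M,
\]
and the $J_k$ are independent copies of one variable $J$.

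\textit{1. The tail of $J$.} The identity of \citet{Dufresne1990} states that,
for $\nu>0$,
\begin{equation}
\int_0^\infty e^{4\sqrt sZ(t)-4\nu t}dt\ \overset{\rm law}{=}\ \frac1{8s\gamma},
\label{eq:dufresne}
\end{equation}
where $\gamma$ is gamma distributed with shape $\nu/(2s)$ and unit scale. Hence
$I_\infty=\int_0^\infty X^4dt$ satisfies $\Prob(I_\infty>x)\sim cx^{-\rho}$. For
a nonnegative variable with Laplace transform $\varphi$, such a tail is
equivalent to $1-\varphi(u)\sim c\,\Gamma(1-\rho)u^\rho$ as $u\downarrow0$
\citep[Corollary~8.1.7]{BinghamEtAl1987}. The strong Markov property gives
$I_\infty=I+\epsilon^4I_\infty'$, where $I_\infty'$ is a copy of $I_\infty$
independent of $I$. Dividing Laplace transforms, we get
$1-\E e^{-uI}\sim c'(1-\epsilon^\kappa)u^\rho$. The same order holds for
$1-\E e^{-uJ}$, so $\Prob(J>x)\sim c_Jx^{-\rho}$ with $c_J>0$.

\textit{2. Contraction of a fractional moment.} Fix $0<p<2\rho-1$, and let
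$f(x)=|1-x|^p$. Then
$\E f(\alpha J)-1=\int_0^\infty f'(x)\Prob(\alpha J>x)\,dx$. The function
$|f'(x)|x^{-\rho}$ is integrable on $(0,\infty)$. Dominated convergence gives
\[
\lim_{\alpha\downarrow0}\frac{\E|1-\alpha J|^p-1}{\alpha^\rho}
=c_Jp\,\bigl[\operatorname{Beta}(\rho-p,p)-\operatorname{Beta}(1-\rho,p)\bigr].
\]
The two terms come from $x>1$ and $x<1$. The limit is negative, because
$\rho-p>1-\rho$ and the beta function decreases in its first argument. Thus there
are $c>0$ and $k_0$ such that, for $k\ge k_0$,
\[
\E|1-\alpha_kJ_k|^p\le e^{-pc\alpha_k^\rho}
\quad\text{and}\quad c\alpha_k^\rho\le1 .
\]

\textit{3. Convergence in probability.} Projection onto $[0,\infty)$ does not
increase the distance to $\vartheta$. Therefore
$|e_{k+1}|\le|1-\alpha_kJ_k||e_k|+d\vartheta\alpha_k$. Fix $l>k_1\ge k_0$, and set
\[
\Pi_k=\prod_{i=k}^{l-1}|1-\alpha_iJ_i|,\qquad
\pi_k=\exp\Bigl(-c\sum_{i=k}^{l-1}\alpha_i^\rho\Bigr).
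\]
As $k$ decreases from $l$ to $k_1$, the sequence $(\Pi_k/\pi_k)^p$ is a
nonnegative supermartingale started at one. With probability at least $1-x^{-p}$,
we thus have $\Pi_k\le x\pi_k$ for all these $k$. Also
$\pi_{k+1}-\pi_k\ge\frac c2\alpha_k^\rho\pi_{k+1}$. On that event,
\[
|e_l|\le\Pi_{k_1}|e_{k_1}|+d\vartheta\sum_{k=k_1}^{l-1}\alpha_k\Pi_{k+1}
\le x\pi_{k_1}|e_{k_1}|+\frac{2xd\vartheta}{c}\sup_{k\ge k_1}\alpha_k^{1-\rho}.
\]
Since $\sum_k\alpha_k^\rho=\infty$, we have $\pi_{k_1}\to0$ as $l\to\infty$.
Letting $l\to\infty$, then $k_1\to\infty$, and then $x\to\infty$ proves the first
claim.

\textit{4. Unboundedness.} Let $u_k=\alpha_k\max\{0,-e_k\}\le\alpha_k\vartheta$.
This variable is determined before $J_k$ is drawn, and
\begin{equation}
\theta_{k+1}\le\max\{0,\theta_k+u_kJ_k-d\vartheta\alpha_k\}.
\label{eq:upward}
\end{equation}
The conditional mean of $\min\{1,u_kJ_k\}$ is at most $c'u_k^\rho$. Hence
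$\sum_ku_kJ_k<\infty$ almost surely on the event $\{\sum_ku_k^\rho<\infty\}$.
There, \eqref{eq:upward} and $\sum_k\alpha_k=\infty$ force $\theta_k=0$ infinitely
often. After a zero at round $k$, all iterates are at most
$\sum_{i\ge k}u_iJ_i$. So $\theta_k\to0$ and $u_k\sim\vartheta\alpha_k$, which
contradicts $\sum_ku_k^\rho<\infty$. It follows that $\sum_ku_k^\rho=\infty$
almost surely.

For each $x\ge1$, the conditional probability of $\{u_kJ_k>x\}$ is at least
$c'u_k^\rho x^{-\rho}$. By the conditional Borel--Cantelli lemma, this event
occurs infinitely often. Whenever it does,
$\theta_{k+1}\ge x-d\vartheta\alpha_k$.
\end{proof}

Step~2 compares the contraction caused by moderate values of $\alpha J$ with the
overshoot caused by large ones. An admissible exponent $p$ exists exactly when
$\kappa>2$, which is also the condition for finite cost.

\section{Consequences for Learning the Control}
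\label{sec:learning}

\subsection{The actor recursion}

Use sampled observation with the window rule. For a fixed $T_a\in(0,\infty]$,
define the actor signal
\[
G^{\rm a}(\theta)=\frac1M\sum_j\sum_{ih<\min\{T,T_a\}}\Psi^{-1}\xi_i
\bigl[\theta(X_{i+1}^2-X_i^2)+hX_i^2\ell(1,a_i)\bigr].
\]
The choice $T_a=\infty$ gives the signal of Algorithm~2. A finite $T_a$ lets the
actor use only the beginning of each path, so that any failure is due to the
critic. In round $k$, draw a fresh batch with gain $K_k$, compute its
least-squares critic $\widehat\theta_k$, and on the same batch set
\[
K_{k+1}=\max\{0,K_k-\alpha G^{\rm a}_k(\widehat\theta_k)\},\qquad\alpha>0 .
\]
Put $w(K)=\int_0^{T_a}e^{N(K)t}dt$. On
$\mathcal D=\{K\in\R_+^n:\kappa(K)>0,\ w(K)<\infty\}$, define
\[
\Phi(K)=\max\bigl\{0,\,K-\alpha w(K)[\nabla L(K)+\vartheta(K)\nabla N(K)]\bigr\}.
\]

For $p\ge0$, let $K_+(p)$ be the unique minimizer of the strictly convex quadratic
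$L+pN$ on $\R_+^n$. If some gain has finite cost, then $\theta^K$ attains its
minimum $P^*$ at a gain $K^*$, since $\{N\le0\}$ is compact. The function
$L+P^*N$ is nonnegative on $\R_+^n$ and vanishes at $K^*$, so $K^*=K_+(P^*)$.
This is the optimal pair of \citet[Theorem~3]{WuEtAl2026}.

\begin{theorem}[Large-batch actor--critic]
\label{thm:actor}
Let $M\to\infty$, $h\to0$ and $T/\log M\to\infty$.
\begin{enumerate}
\item[(a)] If $K_0,\Phi(K_0),\dots,\Phi^k(K_0)\in\mathcal D$, then
$\widehat\theta_k\to\vartheta(\Phi^k(K_0))$ and $K_{k+1}\to\Phi^{k+1}(K_0)$ in
probability.
\item[(b)] A gain $K\in\mathcal D$ is fixed by $\Phi$ if and only if
$K=K_+(\vartheta(K))$.
\item[(c)] Suppose that some gain has finite cost. Every fixed point $K\ne K^*$
satisfies $\vartheta(K)<P^*$ and $N(K)>N(K^*)$. If $\kappa(K^*)<4$, and some
coordinate $l$ has $K_l^*>0$ and $\partial_lN(K^*)\ne0$, then $K^*$ is not a fixed
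point.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take deterministic gains $K'\to K\in\mathcal D$ and fix $\theta$. The
summands of $G^{\rm a}(\theta)$ are $X_i^2\chi_i$, where
\[
\chi_i=\Psi^{-1}\xi_i\bigl[\theta(e^{2\eta_i}-1)+h\ell(1,a_i)\bigr]
\]
is independent of the earlier cells. We have
$\E[e^{2\eta_i}\mid\xi_i]=e^{h(2\mu+v)(a_i)}$. Gaussian integration by parts and
the moment estimates \eqref{eq:mgf}--\eqref{eq:cell} give
\[
\E\chi_i=h(\nabla L+\theta\nabla N)(K')+O(h^2),\qquad \E\|\chi_i\|^2=O(h).
\]
Hence $\E G^{\rm a}(\theta)\to w(K)(\nabla L+\theta\nabla N)(K)$.

A sum of $X_i^2\chi_i$ over at most $\lceil1/h\rceil$ initial cells is bounded in
$L^2$. To see this, use Minkowski's inequality for the means of the $\chi_i$ and
orthogonality for their centered parts. Cut a path into blocks of that length.
Each block contributes its initial value of $X^2$ times an independent variable
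bounded in $L^2$. If $T_a<\infty$, the number of blocks is bounded. If
$T_a=\infty$, then $\kappa>2$. For $r\in(1,2]$ with $2r<\kappa$, the $L^r$ norms of
the initial values of $X^2$ then decay geometrically. In both cases the
contribution of one path is bounded in some $L^r$ with $r>1$. By \eqref{eq:vbe},
$G^{\rm a}(\theta)-\E G^{\rm a}(\theta)\to0$ in probability.

The signal is affine in $\theta$, so Theorem~\ref{thm:long} allows us to insert
$\widehat\theta$. Thus one round converges in probability to
$(\vartheta(K),\Phi(K))$ along every sequence $K'\to K$. Since each batch uses
fresh randomness, the same holds for random gains that converge to $K$ in
probability. Induction on $k$ proves (a).

(b) The equation $\Phi(K)=K$ is the first-order condition for minimizing $L+pN$
on $\R_+^n$, with $p=\vartheta(K)$.

(c) Let $K\ne K^*$ be fixed and put $p=\vartheta(K)$. By \eqref{eq:apparent} and
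(b),
\[
0\le L(K)+pN(K)<L(K^*)+pN(K^*)=(p-P^*)N(K^*).
\]
Since $N(K^*)<0$, this gives $p<P^*$. Adding the strict inequality above to
$L(K^*)+P^*N(K^*)<L(K)+P^*N(K)$ yields $(P^*-p)[N(K)-N(K^*)]>0$.

Finally, $K_l^*>0$ implies $\partial_l(L+P^*N)(K^*)=0$. Coordinate $l$ of the
bracket in $\Phi(K^*)$ is then $[\vartheta(K^*)-P^*]\,\partial_lN(K^*)\ne0$.
\end{proof}

The compatibility condition of \citet{WuEtAl2026} requires $R=\lambda DD^\top$
and $S=\lambda(B+DC)$ for some $\lambda>0$. It makes $K_+(p)$ independent of $p$.
Under that condition, $K^*$ is the only fixed point even when the critic is wrong.

\subsection{Choice of the test function}

\begin{proposition}
\label{prop:test}
Fix $K$, and replace the leading factor $X_i^2$ in \eqref{eq:signal} by $X_i^r$.
\begin{enumerate}
\item[(a)] Let $r>0$ and $\kappa>0$, with continuous observation and the level
rule. As $M\to\infty$, the root converges almost surely to $L/\max\{-N,rs\}$.
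\item[(b)] Let $r=-2$ and $\kappa>2$, with sampled observation and the window
rule. If $h\to0$ and $MT\to\infty$, the root is
$\theta^K+O_\Prob(h+(MT)^{-1/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) With $p=r+2$, It\^o's formula gives
\[
\int_0^\tau X^r\,d(X^2)=\frac2p(\epsilon^p-1)-rs\int_0^\tau X^pdt .
\]
If $p<\kappa$, Dynkin's formula gives
$\E\int_0^\tau X^pdt=(\epsilon^p-1)/g(p)$, and we have $2g(p)/p-rs=N$. If
$p\ge\kappa$, this mean is at least
$\epsilon^{p-\kappa}\int_0^\infty\widetilde\Prob(\tau>t)\,dt$, where
$\widetilde\Prob$ has density process $X^\kappa$. Under $\widetilde\Prob$ the drift
of $\log X$ is positive, so the mean is infinite. The strong law of large numbers
settles both cases, because $p<\kappa$ is equivalent to $-N>rs$.

(b) The summands $\theta(e^{2\eta_i}-1)+h\ell(1,a_i)$ are independent and
identically distributed. By \eqref{eq:mgf}--\eqref{eq:cell}, they have mean
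$h(L+\theta N)+O(h^2)$ and variance $O(h)$. There are $MT/h$ of them, and
Chebyshev's inequality at $\theta=0$ and $\theta=1$ gives the claim.
\end{proof}

No positive power is therefore safe for all mean-square stable policies. With
the power $-2$, longer windows do help.

\section{Examples}
\label{sec:examples}

\subsection{Loss of stability from the optimal gain}

Take one control, one Brownian motion, and
\begin{equation}
A=2.9,\quad B=-3,\quad C=S=0,\quad D=R=1,\quad q=\Psi=0.1 .
\label{eq:model}
\end{equation}
Then $s=K^2+0.1$, $N=(K-3)^2-3.1$ and $L=K^2+0.2$. Since $L+2N=3(K-2)^2$, the
optimal pair is $K^*=2$, $P^*=2$.

\begin{proposition}
\label{prop:example}
In model \eqref{eq:model}, start from $K_0=K^*$ and take the limit of
Theorem~\ref{thm:actor}.
\begin{enumerate}
\item[(a)] Let $T_a=\infty$. For every $\alpha>0$ there is a round $k$ at which
the true cost $\theta^{K_k}$ tends to infinity in probability.
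\item[(b)] Let $T_a<\infty$ and $4\alpha\max_{[1,2]}w\le1$. Then $\Phi^k(K^*)$
converges geometrically to a gain $K^\sharp\in(1.05,1.06)$ with
$N(K^\sharp)>0.66$. For each sufficiently large $k$, with probability tending to
one,
\[
\theta^{K_k}=\infty\quad\text{and}\quad 0.54<\widehat\theta_k<0.55 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We have $N+2s=3(K-1)^2+3.1>0$, so $\vartheta(K)=\frac12+(20K^2+2)^{-1}$. Also
$\kappa s=K^2+6K-5.7>0$ for $K\ge1$. The bracket in $\Phi$ equals
\[
F(K)=3(K-1)-\frac{3-K}{10K^2+1}.
\]
On $[1,2]$ we have $3<F'\le3+\frac1{11}+\frac{45}{121}<4$. Since
$F(1.05)<0<F(1.06)$, there is a unique zero $K^\sharp$ in $[1,2]$, and it lies in
$(1.05,1.06)$. It satisfies $N(K^\sharp)>1.94^2-3.1>0.66$ and
$0.54<\vartheta(K^\sharp)<0.55$.

(a) If $K\le2$ and $N(K)<0$, then $K>1.2$, $F(K)>0.48$, and
$w(K)=1/|N(K)|\ge1/3.1$. Hence $\Phi(K)\le\max\{0,K-0.15\alpha\}$. There is
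therefore a first $k$ with $N(\Phi^k(2))\ge0$. The map $K\mapsto\theta^K$ is
continuous into $(0,\infty]$, so Theorem~\ref{thm:actor}(a) gives the claim.

(b) For $K\in[K^\sharp,2]$, the mean value theorem gives
\[
0\le\Phi(K)-K^\sharp\le\bigl(1-3\alpha\min_{[1,2]}w\bigr)(K-K^\sharp).
\]
Now apply Theorem~\ref{thm:actor}(a).
\end{proof}

In case (b) the learner reports about a quarter of the optimal cost while it
holds a policy of infinite cost.

\subsection{The model of Wu, Pan, Li and Wu}

In the infinite-horizon experiment of \citet[Section~5.4]{WuEtAl2026}, the optimal
gain in the positive region is $K^*=1$. There $s=L=1.1$ and $N=-1.9$, so
$\kappa=41/11<4$. The true coefficient is $11/19$, whereas the critic on long
paths converges to $1/2$. Their choice $M=512$, $T=0.5$ gives
$\sqrt{2\log M/(sT)}\approx4.76$, on the consistent side of
Theorem~\ref{thm:window}. With $T=1$ this quantity is about $3.37<\kappa$. The
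theorem is asymptotic, so these numbers only indicate the relevant scale. The
model also satisfies the compatibility condition, so a bias in the critic would
not move the fixed point of the actor.

\section{Conclusion}

For a critic with test function $x^2$, the observation window determines what is
estimated. If the closed-loop fourth moment grows, consistency requires a number
of paths exponential in the window, at the exact rate $8s$. On much longer paths
the critic replaces the second-moment decay rate by $2s$, and the actor can follow
it out of the stability region. Dividing each observed increment by the squared
state, instead of multiplying by it, removes the bias of the critic.

Theorems~\ref{thm:window} and~\ref{thm:sa} assume continuous observation, and
Theorem~\ref{thm:actor} uses the least-squares critic. We have not analyzed the
coupled recursion in which both actor and critic take a single small step.

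\appendix
\section{Proofs for the least-squares critic}

We use two standard inequalities. For independent centered variables and
$1\le r\le2$, \citet{vonBahrEsseen1965} proved that
\begin{equation}
\E\Bigl|\sum_jY_j\Bigr|^r\le2\sum_j\E|Y_j|^r .
\label{eq:vbe}
\end{equation}
For a random walk started at zero whose step $\eta$ has positive mean, the
expected overshoot above any nonnegative level is at most $\E\eta^2/\E\eta$
\citep{Lorden1970}.

\subsection{Proof of Theorem~\ref{thm:long}}
\label{app:long}

We first treat sampled observation. Continue each path beyond $\tau$. To handle
both stopping rules together, put $\epsilon=0$ for the window rule and $T=\infty$
for the level rule. The symbols $s,\kappa,g$ refer to the limiting gain $K$, and
$g^{K'}$ denotes the function $g$ of the gain $K'$. All estimates hold
sufficiently far along the sequence.

Define $g_h$ by $e^{hg_h(p)}=\E e^{p\eta_0}$. Conditioning on $\xi_0$ gives
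\begin{equation}
\begin{aligned}
e^{hg_h(p)}&=\E\exp\bigl\{h[p\mu(a_0)+\tfrac12p(p-1)v(a_0)]\bigr\}\\
&=1+hg^{K'}(p)+O(h^2).
\end{aligned}
\label{eq:mgf}
\end{equation}
The bracket is a quadratic polynomial in a Gaussian vector, so the expansion is
uniform for bounded $K'$ and bounded complex $p$. Hence $g_h\to g$ locally
uniformly, together with its derivatives. On the real line $g_h$ is convex, and it
has a positive zero $\kappa_h\to\kappa$. Since $g^{K'}$ is quadratic, taking second
and fourth differences in \eqref{eq:mgf} gives
\begin{equation}
\E(e^{2\eta_0}-1)^2=4s(K')h+O(h^2),\qquad \E(e^{2\eta_0}-1)^4=O(h^2).
\label{eq:cell}
\end{equation}
Set $p=\min\{\kappa_h,4\}$ and $b=M^{4/p}$.

\textit{1. A lower bound for $\I$.} We claim that, for some $c>0$,
\begin{equation}
\Prob(I\ge cy^4)\ge cy^{-\kappa_h}\qquad\text{for }1\le y\le M^{1/\kappa_h}.
\label{eq:tail}
\end{equation}
Let $\widetilde\Prob$ have density process $X_i^{\kappa_h}$. Under this measure,
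$\log X_i$ is a random walk with step mean $hg_h'(\kappa_h)\sim h\kappa s/2$ and
step variance $hg_h''(\kappa_h)\sim hs$. Let $\sigma$ be the first index with
$X_i>y$. We need three facts, each uniform in $y$.
\begin{itemize}
\item Under the window rule, $T\to\infty$ and
$\limsup(\log M)/(\kappa_hT)=\beta^2s/(2\kappa)<\kappa s/2$. Chebyshev's inequality
gives $\widetilde\Prob(h\sigma>T-1)\to0$.
\item The process $X_i^{-\kappa_h}$ is a $\widetilde\Prob$-martingale, so
$\widetilde\Prob(X_i\le\epsilon\text{ for some }i)\le\epsilon^{\kappa_h}$.
\item By Lorden's inequality, $\widetilde\E\log(X_\sigma/y)$ is bounded.
\end{itemize}
For a large constant $c_1$, the event
\[
E=\Bigl\{h\sigma\le T-1,\ \min_{i\le\sigma}X_i>\epsilon,\ X_\sigma\le c_1y\Bigr\}
\cap\{\sigma<\infty\}
\]
therefore has $\widetilde\Prob(E)\ge(1-\epsilon^\kappa)/2$. It follows that
$\Prob(E)=\widetilde\E[X_\sigma^{-\kappa_h}\mathbf 1_E]\ge c'y^{-\kappa_h}$.

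Under $\Prob$, the steps $\eta_i$ have mean and variance $O(h)$. By Kolmogorov's
maximal inequality there is a fixed $t_0\in(0,1/2)$ such that, with conditional
probability at least $1/2$ given $E$, we have
$X_{\sigma+i}\ge\frac{1+\epsilon}2X_\sigma$ for all $ih\le t_0$. All these cells
are then observed, and $I\ge t_0(y/2)^4$. This proves \eqref{eq:tail}.

With $y=1$, \eqref{eq:tail} gives $M/\I=O_\Prob(1)$. With
$y=\delta M^{1/\kappa_h}$ and fixed $\delta\in(0,1)$, it gives
$\Prob(\I<c\delta^4M^{4/\kappa_h})\le\exp(-c\delta^{-\kappa_h})$. Together these
show that
\begin{equation}
b/\I=O_\Prob(1).
\label{eq:scale}
\end{equation}
If $\kappa\le4$, then $\liminf\Prob(I\ge cy^4)\ge cy^{-4}$ for each $y\ge1$. By
Fatou's lemma, $\liminf\E\min\{I,x\}$ tends to infinity with $x$. The weak law for
these bounded variables yields
\begin{equation}
M/\I\to0\ \text{ in probability}\qquad\text{if }\kappa\le4 .
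\label{eq:superlinear}
\end{equation}

\textit{2. The sampling noise.} Let $\omega_i$ be a centered function of
$(\xi_i,Z_i)$ with $\E\omega_i^2\le ch^2$. We claim that
\begin{equation}
\sum_{j,i}X_i^4\omega_i=O_\Prob(\sqrt h\,b).
\label{eq:noise}
\end{equation}
Since $g_h(p)\le0$, the process $X_i^p$ is a supermartingale. Hence
$\Prob(\sup_iX_i\ge z)\le z^{-p}$ for all $z>0$. Apply the strong Markov property
at the first visit to $[z,2z]$. The expected time spent in that interval is at
most
\[
z^{-p}h\sum_{i\ge0}\Prob(X_i\ge\tfrac12)
\le z^{-p}2^{\kappa/2}h\sum_{i\ge0}e^{g_h(\kappa/2)ih}\le cz^{-p}.
\]
Summing over $z=y/2,y/4,\dots$ gives
$h\,\E\sum_iX_i^8\mathbf 1_{\{X_i\le y\}}\le cy^{8-p}$.

Take $y=xM^{1/p}$ with $x\ge1$. Outside an event of probability at most $x^{-p}$,
no path exceeds $y$. The sum in \eqref{eq:noise} then equals
$\sum_{j,i}X_i^4\mathbf 1_{\{X_i\le y\}}\omega_i$. Whether a cell is observed is
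known at its start, so these terms are orthogonal. The second moment of their sum
is at most $cMhy^{8-p}=chx^{8-p}b^2$. This proves \eqref{eq:noise}.

Apply \eqref{eq:noise} to the centered versions of $h\ell(1,a_i)$ and
$(e^{2\eta_i}-1)^2$. With \eqref{eq:cell} and \eqref{eq:scale}, we obtain
\begin{equation}
\widehat L\to L,\qquad \frac1\I\sum_{j,i}X_i^4(e^{2\eta_i}-1)^2\to4s
\quad\text{in probability}.
\label{eq:qv}
\end{equation}

\textit{3. The boundary term.} We show that
\begin{equation}
\frac1\I\sum_j(X_\tau^4-1)\to\min\{g(4),0\}\quad\text{in probability}.
\label{eq:boundary}
\end{equation}
Suppose first that $\kappa>4$, and choose $r\in(1,2]$ with $4r<\kappa$. Minkowski's
inequality bounds $I$ in $L^r$. The supermartingale property of $X_i^{4r}$ bounds
$X_{\min\{\tau,i\}}^4$ in $L^r$, uniformly in $i$. Optional stopping gives
\[
\E X_\tau^4-1=h^{-1}(e^{hg_h(4)}-1)\,\E I,
\]
and $\E I$ is bounded below by \eqref{eq:tail}. Now \eqref{eq:boundary} follows
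from \eqref{eq:vbe}.

Suppose next that $\kappa\le4$, so that $p\to\kappa$. Under the level rule,
$X_\tau\le1$ and \eqref{eq:superlinear} suffices. Under the window rule, choose
$r\in(\beta,\kappa)$. Since $r<4$,
\[
\sum_jX_\tau^4\le\Bigl(\sum_jX_\tau^r\Bigr)^{4/r}
=O_\Prob\bigl((Me^{g_h(r)T})^{4/r}\bigr).
\]
This scale is $o(b)$, because
\[
\limsup\frac1T\log\frac{(Me^{g_h(r)T})^{1/r}}{M^{1/p}}
\le\frac{s(\kappa-r)}2\Bigl(\frac{\beta^2}{r\kappa}-1\Bigr)<0 .
\]
Thus \eqref{eq:scale} and \eqref{eq:superlinear} give \eqref{eq:boundary}.

Since $g(4)=2N+4s$, equations \eqref{eq:square}, \eqref{eq:qv} and
\eqref{eq:boundary} yield
$\widehat N\to\min\{N+2s,0\}-2s=\min\{N,-2s\}$.

For continuous observation, replace $g_h$ by $g^{K'}$ and $h\sum_i$ by an integral.
Step~1 holds with no overshoot. Step~3 holds with $g^{K'}(4)$ in place of
$h^{-1}(e^{hg_h(4)}-1)$. Step~2 is replaced by the exact identity \eqref{eq:ito}.
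\qed

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}

The case $\beta<\kappa$ is contained in Theorem~\ref{thm:long}.

\textit{1. The case $\beta>4$.} Choose $r\in(1,2]$ with $16r<\beta^2$. Let $Y$ be
either $X(T)^4$ or $I$. Since $g(4)>0$ and $g(4r)>0$, we have
$\E Y\ge ce^{g(4)T}$ and $\E Y^r\le c'e^{g(4r)T}$; for $I$ the latter follows from
Minkowski's inequality. Moreover, $g(4r)-rg(4)=8sr(r-1)$. By \eqref{eq:vbe}, the
batch average $\overline Y$ satisfies
\[
\E\bigl|\overline Y/\E Y-1\bigr|^r\le c\,(M^{-1}e^{8srT})^{r-1}\to0 .
\]
Since $\E X(T)^4-1=g(4)\E I$, identity \eqref{eq:ito} gives
$\widehat N\to g(4)/2-2s=N$.

\textit{2. A Laplace formula.} From now on, $\kappa\le\beta\le4$. Define
$\lambda>0$ and $y$ by
\[
M=\sqrt{2\pi sT}\,e^{\lambda^2sT/2},\qquad y=e^{g'(\lambda)T},
\]
where $g'(\lambda)=s(\lambda-\kappa/2)$. Then $\lambda\to\beta$. Also
$M/y^4\to0$, because
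\[
4g'(\beta)-\tfrac12\beta^2s=s\bigl[2(\beta-\kappa)+\tfrac12\beta(4-\beta)\bigr]>0 .
\]
Let $t=T-l>0$ and $p\in\{4,8\}$. Let $H\ge0$ be integrable and independent of
$X(t)$. Inserting the Gaussian density of $z=\log(X(t)/y)$ gives
\begin{equation}
\begin{aligned}
&M\,\E\bigl[1-e^{-H(X(t)/y)^p}\bigr]\\
&\quad=\sqrt{\frac Tt}\,e^{-g(\lambda)l}
\int_\R e^{-(z+g'(\lambda)l)^2/(2st)}\,e^{-\lambda z}\,
\E\bigl[1-e^{-He^{pz}}\bigr]dz .
\end{aligned}
\label{eq:laplace}
\end{equation}
If $\lambda<p$, the integral without its Gaussian factor equals
$\lambda^{-1}\Gamma(1-\lambda/p)\,\E H^{\lambda/p}$.

Suppose that $\beta<p$, and let $l\ge0$ be an integer. Cover $[0,T-l]$ by $[0,2]$
and the intervals $[T-l',T-l'+1]$, with integers $l<l'\le T-1$. On each of the
latter, apply \eqref{eq:laplace} with $H$ distributed as $u\int_0^1X^pdt$. The
function $1-e^{-x}$ is subadditive, and $T/(T-l')\le1+l'$. Therefore, for $u\ge0$,
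\begin{equation}
\begin{aligned}
&M\,\E\Bigl[1-\exp\Bigl(-\frac u{y^p}\int_0^{T-l}X^pdt\Bigr)\Bigr]\\
&\qquad\le\frac{cuM}{y^p}
+cu^{\lambda/p}\sum_{l'>l}\sqrt{1+l'}\,e^{-g(\lambda)l'} .
\end{aligned}
\label{eq:early}
\end{equation}

Next suppose that $\beta<4$, and fix $u_1,u_2\ge0$ and an integer $l\ge1$. Write
\[
u_1X(T)^4+u_2\int_{T-l}^TX^4dt=X(T-l)^4H_l .
\]
The variable $H_l$ is independent of $X(T-l)$ and has the law of
$u_1X(l)^4+u_2\int_0^lX^4dt$. Dominated convergence in \eqref{eq:laplace} gives
\begin{equation}
\begin{aligned}
M\,\E\bigl[1-e^{-H_l(X(T-l)/y)^4}\bigr]
&\to c_\beta e^{-g(\beta)l}\,\E H_l^{\beta/4}\\
&=c_\beta\,\E(u_1+u_2Y_l)^{\beta/4},
\end{aligned}
\label{eq:late}
\end{equation}
where $c_\beta=\Gamma(1-\beta/4)/\beta$ and
$Y_l=\int_0^le^{4\sqrt sZ(t)-4g'(\beta)t}dt$. For the last equality, factor out
$X(l)^\beta e^{-g(\beta)l}$ and use it as a density. Under the new measure $\log X$
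has drift $g'(\beta)$, and reversing time on $[0,l]$ gives $Y_l$. By
\eqref{eq:dufresne}, $Y_\infty$ has the law of $1/(8s\gamma)$, with $\gamma$ of
shape $(2\beta-\kappa)/4$. Thus $\E Y_\infty^{\beta/4}<\infty$ exactly when
$\beta>\kappa$.

\textit{3. The case $\kappa<\beta<4$.} Here $g(\beta)>0$. The right side of
\eqref{eq:early} with $p=4$ vanishes if we pass to the limit and then let
$l\to\infty$. Combining this with \eqref{eq:late}, subadditivity, and the
independence of the paths gives
\[
\E\exp\Bigl\{-\frac{u_1\sum_jX(T)^4+u_2\I}{y^4}\Bigr\}
\to\exp\bigl\{-c_\beta\,\E(u_1+u_2Y_\infty)^{\beta/4}\bigr\}.
\]
By Campbell's formula, the limit is the Laplace transform of a positive constant
times
\[
\Bigl(\sum_i\zeta_i,\ \sum_i\frac{\zeta_i}{8s\gamma_i}\Bigr).
\]
Both coordinates are almost surely positive and finite. Since $M/y^4\to0$, the
limit in (b) follows from \eqref{eq:ito}. Given all other variables, it is a
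strictly increasing function of the gamma variable attached to the largest
$\zeta_i$. It therefore has no atoms.

\textit{4. The case $\beta=\kappa$.} With $u_2=0$, \eqref{eq:late} shows that
$\sum_jX(T)^4=O_\Prob(y^4)$. With $(u_1,u_2)=(0,1)$, it gives
\[
\limsup\E e^{-\I/y^4}\le\exp\{-c_\beta\E Y_l^{\beta/4}\}\quad\text{for every }l .
\]
The right side tends to zero as $l\to\infty$. Hence $\I/y^4\to\infty$ in
probability, and \eqref{eq:ito} yields $\widehat N\to-2s$.

\textit{5. The case $\beta=4$.} Use \eqref{eq:laplace} with $p=4$, $l=1$, and $H$
distributed as $\int_0^1X^4dt$. The limiting integrand tends to $\E H>0$ as
$z\to-\infty$. By Fatou's lemma the left side diverges, so $\I/y^4\to\infty$ in
probability. Now use \eqref{eq:early} with $p=8$ and $l=0$. Its right side has
limit superior at most $c\sqrt u$, which shows that
$\sum_j\int_0^TX^8dt=O_\Prob(y^8)$. This sum is the quadratic variation of the
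continuous martingale $\sum_j\int_0^TX^4dZ$, which is therefore $O_\Prob(y^4)$.
Finally, $d(X^2)=NX^2dt+2\sqrt sX^2dZ$ gives
\[
\widehat N-N=\frac{2\sqrt s}{\I}\sum_j\int_0^TX^4dZ\to0
\quad\text{in probability}.
\]
This completes the proof.
\qed

\end{document}
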